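# Identifying the Limits of Misspecified Kernel Methods for Equations with Multiplicative White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baptista, Calvello, Darcy, Owhadi, Stuart and Yang approximate solutions of roughly forced PDEs by minimizing a squared negative Sobolev norm of the residual plus $\gamma$ times a squared RKHS norm. This loss still makes sense when white noise multiplies the unknown, and it then involves neither a mollifier nor a choice of stochastic integral. We ask which solution it selects as $\gamma\to0$. In general it selects none, because a regularization of order one survives. For the two-dimensional semilinear Anderson equation, the rescaled loss $\Gamma$-converges almost surely to an $L^2$ Tikhonov functional for the renormalized equation, with an explicit nonzero parameter. In the linear case the minimizers converge to the real part of the resolvent of the Anderson Hamiltonian at a non-real point. No coupling of $\gamma$ with the number of Fourier test functions removes this bias. For nonlinear stochastic differential equations, the limit is a pathwise optimal control problem whose control is the Itô–Stratonovich correction. In both settings, one explicit counterterm in the loss restores convergence.

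## 1. Introduction

### 1.1. Setting and Literature Review

The kernel method of [2] treats an equation with rough data by solving

$$\min_{u\in\mathcal H_K}\ \|\text{residual of }u\|_{H^{-s}}^2+\gamma\|u\|_{\mathcal H_K}^2, \tag{1.1}$$

where the reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ is too smooth to contain the solution. If the equation is continuous and locally stable between Sobolev spaces, the minimizers converge to the solution as $\gamma\to0$ [2, Theorem 2.3]. Section 5 of [2] proposes that limits of this kind could define solutions of singular stochastic PDEs, and leaves their convergence open.

We study (1.1) for two basic singular equations:

$$(1-\Delta)u+F(u)=u\,\xi+f\quad\text{on }\mathbb T^2, \tag{1.2}$$

$$\dot u=b(u)+\sigma(u)\dot W\quad\text{on }[0,1],\qquad u(0)=0. \tag{1.3}$$

Here $\xi$ is white noise and $W$ is Brownian motion. Each equation has a family of interpretations, indexed by a finite renormalization constant for (1.2) and by the choice of stochastic integral for (1.3). However, an element of $\mathcal H_K$ can be multiplied by the noise classically, so (1.1) is defined without choosing a product. *Which interpretation does the minimization select?*

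Kernel methods for nonlinear PDEs with classical solutions originate in [5]. Misspecified physics-informed kernel regression is studied in [4], and linear Tikhonov regularization with additive white noise in [20]. The residual method of [3] for SDEs treats additive noise, and scalar multiplicative noise after a change of variables that makes it additive. Deterministic failures of residual minimization are described in [11].

Two known effects are closest to ours. First, expected squared one-step residuals can be biased, because they also measure the variance of the noise [18, 22]. Second, small fast oscillations can change the drift of an SDE [13, 23] or of an SPDE [16], and can shift the renormalization constant of the Anderson model [6]. In those works the oscillations are prescribed. In (1.1) the minimizer chooses them, and uses the second effect to profit from the first. To our knowledge, the resulting limits have not been identified before.

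The operator behind (1.2) was constructed in [1]; see also [21]. Our analysis of it uses the paracontrolled ansatz of [1, 15] and a random operator bound in the spirit of [7]. For (1.3) we use Davie's local expansion [9]. Pathwise control problems of the type we obtain are studied in [10].

### 1.2. Contributions and Outline

**Continuum problem.** Informally, the mechanism is as follows. Frequencies above a threshold $1/\varepsilon$ are too expensive to fit. The noise has amplitude $\sigma(u)$, with $\sigma(u)=u$ in (1.2), and after rescaling its best partial fit costs $\kappa\int|\sigma(u)|^2$. A small oscillation of $u$, correlated with the noise, produces a drift $\sigma'(u)a$ of order one and costs $\kappa^{-1}\int|a|^2$. The two costs carry the same power of $\gamma$. The minimizer therefore steers itself toward states where the noise is weak.

**Discretized problem.** Testing the residual against finitely many Fourier modes changes the two constants but preserves their competition.

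**Contributions.** Our theoretical results are the following.

- **(T1)** We identify the limit of (1.1) for (1.2), for all $s>1$ and all periodic Matérn orders (Theorem 2.2). Its minimizers do not solve the renormalized equation (Corollary 2.3).
- **(T2)** We identify the limit for (1.3) in every dimension (Theorem 4.1). In general it gives neither the Itô nor the Stratonovich solution (Corollary 4.4).

They have two computational consequences.

- **(C1)** The bias persists however $\gamma$ and the Fourier test space are coupled (Theorem 3.1).
- **(C2)** Subtracting one explicit term from the loss restores convergence, with no stability assumption (Corollaries 2.4 and 4.4).

**Outline.** Section 2 treats (1.2), Section 3 its discretization, and Section 4 treats (1.3). The stochastic estimates are proved in Appendix A.

### 1.3. Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and pairing. On $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, let $L=1-\Delta$, let $\lambda_k=1+|k|^2$ for $k\in2\pi\mathbb Z^2$, and set $\|u\|_{H^a}=\|L^{a/2}u\|$. Matrices carry the Frobenius norm and the inner product $A:B$. Constants in $\lesssim$ may depend on the data, the exponents and the realization of the noise, but not on $\gamma$.

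Functionals equal $+\infty$ outside their domains. We write $E_\gamma\xrightarrow{\Gamma}I$ if, along every sequence $\gamma\to0$:

1. sequences on which $E_\gamma$ is bounded are precompact in $L^2$;
2. $u_\gamma\to u$ in $L^2$ implies $\liminf E_\gamma(u_\gamma)\ge I(u)$;
3. every $u$ is the $L^2$ limit of a sequence with $\limsup E_\gamma(u_\gamma)\le I(u)$.

If $I\not\equiv\infty$, minimizers of $E_\gamma$ are then precompact and their limit points minimize $I$. This convergence is preserved by adding a bounded continuous functional [8].

## 2. The Continuum Problem

We make the following assumption in Sections 2 and 3.

**Assumption A.**

- **(A1)** $s>1$ and $\mathcal H_K=H^q$ with $q>1$.
- **(A2)** $F:\mathbb R\to\mathbb R$ is globally Lipschitz and $f\in L^2$.

Condition (A1) says exactly that $\xi\in H^{-s}$ and that $H^q$ is an RKHS. Allowing a counterterm $C_\gamma\in\mathbb R$ in the equation, we consider

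$$J_\gamma(u)=\|(L+C_\gamma)u+F(u)-u\xi-f\|_{H^{-s}}^2+\gamma\|u\|_{H^q}^2 . \tag{2.1}$$

Multiplication by $\xi$ is bounded from $H^a$ to $H^{-a}$ for every $a>1$ (Appendix A.1). Thus $J_\gamma$ is coercive and weakly lower semicontinuous on $H^q$, and has a minimizer. Set

$$r=s+q-2,\quad \varepsilon=\gamma^{1/(2r)},\quad c_\gamma=\sum_k\frac1{\lambda_k(1+\gamma\lambda_k^r)},\quad \kappa=\frac1{4r\sin(\pi(s-1)/r)}. \tag{2.2}$$

Note that $c_\gamma=\frac1{2\pi}\log\frac1\varepsilon+O(1)$.

Let $\varrho\in C_c^\infty(\mathbb R^2)$ be real and even with $\varrho(0)=1$, and let $\xi^\delta$ have Fourier coefficients $\varrho(\delta k)\hat\xi_k$. The *Anderson Hamiltonian* $H$ is the norm resolvent limit, in probability as $\delta\to0$, of

$$L-\xi^\delta+\sum_k\varrho(\delta k)^2\lambda_k^{-1}.$$

It is self-adjoint with compact resolvent. The renormalized versions of (1.2) are

$$(H+c)u+F(u)=f,\qquad u\in\operatorname{dom}H, \tag{2.3}$$

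with $c\in\mathbb R$.

### 2.1. A Resolvent Estimate

The optimality conditions for (2.1) lead to matrix-valued approximations of $L^{-1}$ of the following kind.

**Assumption M.** The function $\Theta:(0,\infty)\to\mathbb R^{2\times2}$ has the form $\Theta(x)=\mu([x,\infty))$. Here $\mu$ is a matrix-valued measure on $(0,\infty)$ whose total mass is the identity, and for some $M_0,\theta_0>0$,

$$|\mu|((0,x])\le M_0x^{\theta_0},\qquad |\mu|([x,\infty))\le M_0x^{-\theta_0}\qquad(x>0).$$

Given such a $\Theta$ and numbers $\kappa_1,\kappa_2>0$, define

$$G=L^{-1}\Theta(\varepsilon^2L),\qquad \Sigma=\sum_k\lambda_k^{-1}\Theta(\varepsilon^2\lambda_k),\qquad B=\begin{pmatrix}0&-\kappa_2\\ \kappa_1&0\end{pmatrix}.$$

**Proposition 2.1 (Resolvent Estimate).** *Almost surely the following holds. Fix $M_0,\theta_0$, restrict $\kappa_1,\kappa_2$ to a compact subset of $(0,\infty)$, and put $\theta=\min(\theta_0,\frac18)$. There are $M,\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, $V\in (L^2)^2$, and $U\in (H^a)^2$ for some $a>1$ solves*

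$$U=G\big[(\xi-\Sigma-B)U+V\big], \tag{2.4}$$

*then $\|U-(H+B)^{-1}V\|\le M\varepsilon^\theta\|V\|$.*

*Proof.* See Appendix A.1. ∎

### 2.2. The Limit as the Regularization Parameter Vanishes

**Theorem 2.2 (Limit of the Loss).** *Almost surely the following hold.*

*(a) If $C_\gamma-c_\gamma\to c\in\mathbb R$, then $\varepsilon^{2-2s}J_\gamma\xrightarrow{\Gamma}I_c$, where*

$$I_c(u)=\kappa\|u\|^2+\kappa^{-1}\|(H+c)u+F(u)-f\|^2,\qquad u\in\operatorname{dom}H.$$

*(b) If $|C_\gamma-c_\gamma|\to\infty$ and $C_\gamma=O(\log\frac1\gamma)$, then the minimizers of $J_\gamma$ tend to $0$ in $L^2$. This includes the choice $C_\gamma=0$.*

Part (b) is an analogue of the triviality result of [17]. Part (a) shows that the usual counterterm gives a nontrivial limit, but leaves a Tikhonov parameter $\kappa^2$.

*Proof.* We freeze the nonlinearity, compare two quadratic functionals through their Legendre transforms, and then restore the nonlinearity.

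*Step 1: The optimality system.* Let $A=L+c_\gamma-\xi$, $S=\varepsilon^{2s-2}L^s$ and $Q=\varepsilon^{2q-2}L^q$. For $u\in H^q$ and $g\in L^2$ put

$$\mathcal E(u,g)=\|S^{-1/2}(Au-g)\|^2+\|Q^{1/2}u\|^2 .$$

With $\mathsf g(u)=f-F(u)-(C_\gamma-c_\gamma)u$, the rescaled loss is

$$E(u):=\varepsilon^{2-2s}J_\gamma(u)=\mathcal E(u,\mathsf g(u)).$$

For $h\in L^2$, let $\mathcal E^*(h,g)=\sup_u\{2\langle h,u\rangle-\mathcal E(u,g)\}$. The unique maximizer $u$ and the function $p=S^{-1}(Au-g)\in H^s$ satisfy

$$Au-Sp=g,\qquad Qu+Ap=h. \tag{2.5}$$

At the maximizer, $\mathcal E(u,g)=\langle p,Au-g\rangle+\langle Qu,u\rangle=\langle h,u\rangle-\langle g,p\rangle$. Hence

$$\mathcal E^*(h,g)=\langle h,u\rangle+\langle g,p\rangle. \tag{2.6}$$

*Step 2: The effective system.* Write $U=(u,p)$ and $V=(g,h)$. In (2.5), move $(c_\gamma-\xi)U$ to the right and invert the remaining matrix in each Fourier mode. This gives $U=G[(\xi-c_\gamma)U+V]$ with

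$$\Theta(x)=\begin{pmatrix}\vartheta(x)&x^{1-q}(1-\vartheta(x))\\ -x^{q-1}\vartheta(x)&\vartheta(x)\end{pmatrix},\qquad \vartheta(x)=\frac1{1+x^r}. \tag{2.7}$$

This symbol tends to the identity at $0$ and to zero at infinity. Moreover $|x\Theta'(x)|\lesssim\min(x,1/x)^{\theta_0}$ with $\theta_0=\min(s,q)-1$, so Assumption M holds.

The diagonal entries of $\Sigma$ equal $c_\gamma$, so $c_\gamma\mathrm{Id}=\Sigma+B$ with $\kappa_1=-\Sigma_{21}$ and $\kappa_2=\Sigma_{12}$. These two numbers are Riemann sums, and as $\varepsilon\to0$,

$$\kappa_1\to\frac1{4\pi}\int_0^\infty x^{q-2}\vartheta(x)\,dx,\qquad \kappa_2\to\frac1{4\pi}\int_0^\infty x^{-q}(1-\vartheta(x))\,dx. \tag{2.8}$$

Both limits equal $\kappa$. Indeed, $(s-1)+(q-1)=r$, and $\int_0^\infty\frac{x^{z-1}}{1+x^r}dx=\frac{\pi}{r\sin(\pi z/r)}$ for $0<z<r$.

By Proposition 2.1, $U$ is within $\eta\|V\|$ of the solution of

$$Hu-\kappa_2p=g,\qquad \kappa_1u+Hp=h,$$

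where $\eta=M\varepsilon^\theta$. This is the optimality system for

$$\mathcal E_0(u,g)=\kappa_2^{-1}\|Hu-g\|^2+\kappa_1\|u\|^2,$$

whose transform also satisfies (2.6). Consequently

$$|\mathcal E^*(h,g)-\mathcal E_0^*(h,g)|\le\eta\,(\|h\|^2+\|g\|^2). \tag{2.9}$$

*Step 3: Comparison of the quadratic functionals.* We claim that

$$\min_w\{\mathcal E_0(w,g)+\eta^{-1}\|u-w\|^2\}\le\mathcal E(u,g)+\eta\|g\|^2, \tag{2.10}$$

$$\min_u\{\mathcal E(u,g)+\eta^{-1}\|u-w\|^2\}\le\mathcal E_0(w,g)+\eta\|g\|^2. \tag{2.11}$$

Both functionals are convex and lower semicontinuous on $L^2$, so the minima are attained. Let $w$ attain the first and set $h=(u-w)/\eta$. Optimality of $w$ gives $\mathcal E_0^*(h,g)=2\langle h,w\rangle-\mathcal E_0(w,g)$. By (2.9),

$$\mathcal E(u,g)\ge2\langle h,u\rangle-\mathcal E^*(h,g)\ge\mathcal E_0(w,g)+2\langle h,u-w\rangle-\eta\|h\|^2-\eta\|g\|^2,$$

which is (2.10). Exchanging the two functionals proves (2.11).

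*Step 4: The nonlinearity.* Let $\ell=1+\operatorname{Lip}F+|C_\gamma-c_\gamma|$. In both (a) and (b) we have $\eta\ell^2\to0$. Put $E_0(w)=\mathcal E_0(w,\mathsf g(w))$ and $d=\|u-w\|$. Then

$$|\mathcal E_0(w,\mathsf g(u))-E_0(w)|\lesssim\ell d\,E_0(w)^{1/2}+\ell^2d^2,\qquad \|\mathsf g(u)\|^2\lesssim1+\ell^2E_0(w)+\ell^2d^2 .$$

Young's inequality gives, with $o(1)=O(\eta\ell^2)$ uniformly in $u$ and $w$,

$$|\mathcal E_0(w,\mathsf g(u))-E_0(w)|+\eta\|\mathsf g(u)\|^2\le\frac{d^2}{2\eta}+o(1)(1+E_0(w)). \tag{2.12}$$

Apply (2.10) with $g=\mathsf g(u)$. For every $u\in H^q$ we obtain $w\in\operatorname{dom}H$ with

$$E_0(w)+\frac{\|u-w\|^2}{2\eta}\le E(u)+o(1)(1+E_0(w)). \tag{2.13}$$

For the converse, let $\mathcal T(w,g)$ be the minimizer in (2.11). It is linear in $(w,g)$, and (2.11) at $w=0$ gives $\|\mathcal T(0,g)\|^2\lesssim\eta\|g\|^2$. For small $\gamma$, the map $u\mapsto\mathcal T(w,\mathsf g(u))$ is therefore a contraction on $L^2$. Take its fixed point and use (2.11) and (2.12). For every $w\in\operatorname{dom}H$ we obtain $u\in H^q$ with

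$$E(u)+\frac{\|u-w\|^2}{2\eta}\le E_0(w)+o(1)(1+E_0(w)). \tag{2.14}$$

*Step 5: Conclusion.* In case (a), $E_0(w)\to I_c(w)$ for fixed $w$, so (2.14) provides recovery sequences. If $E(u_\gamma)$ is bounded, (2.13) provides $w_\gamma$, bounded in the graph norm of $H$, with $\|u_\gamma-w_\gamma\|\to0$. Since $H$ has compact resolvent, along a subsequence $w_\gamma\to u$ and $Hw_\gamma\rightharpoonup Hu$. Thus

$$I_c(u)\le\liminf E_0(w_\gamma)\le\liminf E(u_\gamma).$$

In case (b), take $w=z/(C_\gamma-c_\gamma)$ with $z\in\operatorname{dom}H$. Then $E_0(w)\to\kappa^{-1}\|z+F(0)-f\|^2$, which can be made arbitrarily small by density. Hence $\min E\to0$ by (2.14). For a minimizer $u$, (2.13) now gives $\|w\|+\|u-w\|\to0$. ∎

### 2.3. The Bias and Its Removal

In this subsection we assume $C_\gamma-c_\gamma\to c$.

**Corollary 2.3 (Inconsistency).** *Suppose $f\ne F(0)$ in $L^2$. Almost surely, no limit point of the minimizers $u^\gamma$ solves (2.3). If $F=0$, then*

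$$u^\gamma\to\frac{H+c}{(H+c)^2+\kappa^2}\,f=\operatorname{Re}\,(H+c+i\kappa)^{-1}f\quad\text{in }L^2 .$$

*Unless $f$ is an eigenfunction of $H$, this limit solves $(H+c')u=f$ for no $c'\in\mathbb R$.*

*Proof.* A solution $u$ of (2.3) is nonzero, and $I_c((1-t)u)=\kappa(1-t)^2\|u\|^2+O(t^2)$. So $u$ does not minimize $I_c$. For $F=0$, the spectral theorem gives the displayed unique minimizer. If it solves $(H+c')u=f$, then $(c'-c)\nu=\kappa^2$ for each eigenvalue $\nu$ of $H+c$ on which $f$ has a component. At most one $\nu$ satisfies this. ∎

**Corollary 2.4 (Renormalized Loss).** *Almost surely, if (2.3) has a solution with $\|u\|\le\rho$, then the minimizers of*

$$J_\gamma(u)-\kappa\,\varepsilon^{2s-2}\min(\|u\|^2,\rho^2)$$

*are precompact in $L^2$, and every limit point is such a solution.*

*Proof.* After rescaling, the added term is a fixed bounded continuous functional. The limit is therefore

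$$\kappa(\|u\|^2-\rho^2)_++\kappa^{-1}\|(H+c)u+F(u)-f\|^2,$$

which vanishes exactly on these solutions. ∎

**Remark 2.5 (Size of the Bias).** For $s=q=2$ we have $\kappa=1/8$. The best exponents in the norm comparison experiment of [2] are $s=1.1$ and $q=7/2$, for which $\kappa\approx0.80$. As $s\downarrow1$, $\kappa\sim1/(4\pi(s-1))$. For multiplicative noise, matching $s$ closely to the regularity of the noise thus makes the bias large.

## 3. The Discretized Problem

The numerical method of [2] measures the residual on a finite-dimensional test space. We take the Fourier modes with $\lambda_k\le N^2$, and write $\Pi_N$ for the projection onto them. The seminorm of [2] is then $\|\Pi_N\cdot\|_{H^{-s}}$. Let $J_{\gamma,N}$ be (2.1) with this seminorm and with counterterm $c_{\gamma,N}+c$, where

$$c_{\gamma,N}=\sum_{\lambda_k\le N^2}\frac1{\lambda_k(1+\gamma\lambda_k^r)}.$$

Every sequence with $\gamma\to0$ and $N\to\infty$ has a subsequence covered by the next theorem.

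**Theorem 3.1 (Joint Limits).** *Let $\gamma\to0$ and $N\to\infty$ with $\gamma N^{2r}\to\zeta\in[0,\infty]$. Put $\varepsilon=\max(\gamma^{1/(2r)},N^{-1})$. Let $\bar\kappa_1,\bar\kappa_2$ be the two limits in (2.8), computed with*

$$\vartheta(x)=\frac{\mathbf 1\{x\le\max(1,\zeta^{1/r})\}}{1+\min(1,\zeta)\,x^r}.$$

*Almost surely,*

$$\gamma^{-1}\varepsilon^{2q-2}J_{\gamma,N}\ \xrightarrow{\Gamma}\ \bar\kappa_1\|u\|^2+\bar\kappa_2^{-1}\|(H+c)u+F(u)-f\|^2 .$$

*The surviving Tikhonov parameter satisfies*

$$\bar\kappa_1\bar\kappa_2\ge\big(4\pi(q-1)\big)^{-2},$$

*with equality at $\zeta=0$.*

*Proof.* Set $\beta=\gamma\varepsilon^{-2r}\le1$ and $\tau=(\varepsilon N)^2\ge1$. At least one of them equals $1$. Repeat Step 1 of the proof of Theorem 2.2 with $c_{\gamma,N}$ in place of $c_\gamma$, with $S=\beta\varepsilon^{2s-2}L^s$, and with $\Pi_N(Au-g)$ in place of $Au-g$. Identity (2.6) is unchanged.

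In modes with $\lambda_k>N^2$, the first equation of (2.5) becomes $\hat p_k=0$. Solving mode by mode gives the matrix (2.7) with $\vartheta(x)=\mathbf 1\{x\le\tau\}/(1+\beta x^r)$. The derivative bound holds away from $\tau$, and the jump at $\tau$ is $O(\tau^{-\theta_0})$. So Assumption M holds uniformly, and $\kappa_i\to\bar\kappa_i$. The rest of that proof applies unchanged.

Finally, since $0\le\vartheta\le1$, for every $t>0$ we have

$$t\bar\kappa_1+t^{-1}\bar\kappa_2\ge\frac1{4\pi}\int_0^\infty\min(tx^{q-1},t^{-1}x^{1-q})\frac{dx}x=\frac1{2\pi(q-1)}.$$

Minimizing over $t$ gives the bound. At $\zeta=0$ both constants equal $1/(4\pi(q-1))$. ∎

The proofs of Corollaries 2.3 and 2.4 now carry over. In the first, $\kappa^2$ becomes $\bar\kappa_1\bar\kappa_2$. In the second, the coefficient $\kappa\varepsilon^{2s-2}$ becomes $\bar\kappa_1\gamma\varepsilon^{2-2q}$.

## 4. Stochastic Differential Equations

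We turn to (1.3), where the noise coefficient is nonlinear and the equation needs no counterterm.

**Assumption S.**

- **(S1)** $s\ge1$ and $q\ge1$.
- **(S2)** $W$ is a standard Brownian motion in $\mathbb R^m$. The maps $b:\mathbb R^n\to\mathbb R^n$ and $\sigma:\mathbb R^n\to\mathbb R^{n\times m}$ are smooth and bounded, with bounded derivatives of all orders.

As in [2], we define Sobolev norms spectrally. For $k\ge1$, let

$$\omega_k=(k-\tfrac12)\pi,\qquad e_k=\sqrt2\sin\omega_kt,\qquad \varphi_k=\sqrt2\cos\omega_kt,\qquad y_k=\int_0^1ye_k\,dt.$$

The trial functions $e_k$ vanish at the initial time, and the test functions $\varphi_k$ vanish at the final time. Put

$$\|u\|_{\mathcal H_K}^2=\sum_k\omega_k^{2q}|u_k|^2,\qquad \|z\|_{H^{-s}}^2=\sum_k\omega_k^{-2s}|\langle z,\varphi_k\rangle|^2.$$

For $u\in H^1$, Riemann–Stieltjes integration defines

$$Y[u](t)=\int_0^tb(u)\,dt'+\int_0^t\sigma(u)\,dW.$$

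The residual is the derivative of $u-Y[u]$. After an integration by parts, the loss in (1.1) becomes

$$J_\gamma(u)=\sum_k\omega_k^{2-2s}|u_k-Y[u]_k|^2+\gamma\sum_k\omega_k^{2q}|u_k|^2. \tag{4.1}$$

Integration by parts also shows that $Y$ maps weakly convergent sequences in $H^1$ to convergent sequences in $L^2$. Hence minimizers exist. In this section and Appendix A.2 we redefine

$$r=s+q-1,\qquad\varepsilon=\gamma^{1/(2r)},\qquad\kappa=\frac1{2r\sin(\pi(2s-1)/(2r))}.$$

For example, $s=q=1$ gives $J_\gamma(u)=\|u-Y[u]\|^2+\gamma\|\dot u\|^2$ and $\kappa=\frac12$.

### 4.1. The Limiting Control Problem

For $a\in\mathbb R^{n\times m}$, write $\sigma'(x)a=\sum_jD\sigma_j(x)a_j$, where $j$ indexes columns. Let $\mathbb W_{t,t'}=\int_t^{t'}(W-W_t)\otimes\circ\,dW$.

We use the following standard facts, which hold almost surely [14, Chapters 10, 11, 13 and 17]. The Stratonovich equation (1.3) generates a flow of diffeomorphisms $\Phi_t$. The first two spatial derivatives of $\Phi_t$ and of its inverse $\Psi_t$ are continuous and bounded on $[0,1]\times\mathbb R^n$. With $h=t'-t$, we have $|W_{t'}-W_t|\lesssim h^{2/5}$ and $|\mathbb W_{t,t'}|\lesssim h^{4/5}$. Uniformly in $x$,

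$$\Phi_{t'}\Psi_t(x)=x+b(x)h+\sigma(x)(W_{t'}-W_t)+\sigma'(x)[\sigma(x)\mathbb W_{t,t'}]+O(h^{6/5}). \tag{4.2}$$

For $a\in L^2(0,1;\mathbb R^{n\times m})$, let $X^a$ be the unique continuous solution of

$$\Psi_t(X_t)=\int_0^tD\Psi_{t'}(X_{t'})\,\sigma'(X_{t'})a_{t'}\,dt'. \tag{4.3}$$

This is a Lipschitz ordinary differential equation for $\Psi_t(X_t)$. It is the usual pathwise meaning of

$$dX=b(X)\,dt+\sigma(X)\circ dW+\sigma'(X)a\,dt,\qquad X_0=0.$$

The control $a=0$ gives the Stratonovich solution, and $a=-\frac12\sigma(X)$ gives the Itô solution. Controls need not be adapted.

**Theorem 4.1 (Limit of the Loss).** *Almost surely $\varepsilon^{1-2s}J_\gamma\xrightarrow{\Gamma}I$, where*

$$I(X)=\kappa\int_0^1|\sigma(X_t)|^2dt+\kappa^{-1}\inf\Big\{\int_0^1|a_t|^2dt:\ X^a=X\Big\}.$$

### 4.2. Convergence to the Control Problem

Write $E=\varepsilon^{1-2s}J_\gamma$. Replacing $\varepsilon$ by $1/\lceil1/\varepsilon\rceil$ changes $E(u)$ by a factor $1+o(1)$, uniformly in $u$. We therefore assume $1/\varepsilon\in\mathbb N$.

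Let $x_k=\varepsilon\omega_k$ and $\vartheta_k=(1+x_k^{2r})^{-1}$. Define the smoother $T$ by $(Ty)_k=\vartheta_ky_k$, and put

$$\mathcal Q(y)=\varepsilon^{-1}\sum_kx_k^{2q}\vartheta_k|y_k|^2,\qquad\|v\|_\varepsilon^2=\varepsilon^{-1}\sum_k(x_k^{2-2s}+x_k^{2q})|v_k|^2.$$

Completing the square in each mode gives the exact identity

$$E(u)=\mathcal Q(Y[u])+\|u-TY[u]\|_\varepsilon^2. \tag{4.4}$$

Let $t_i=i\varepsilon$ and $\mathsf I_i=[t_i,t_{i+1}]$. Set $w_i=\operatorname{osc}(W;\mathsf I_i)$, $\mathbb W_i=\mathbb W_{t_i,t_{i+1}}$, and

$$[y]^2=\sum_i\operatorname{osc}(y;\mathsf I_i)^2,\qquad|z|_i=\sup_{\mathsf I_i}|z|+\int_{\mathsf I_i}|\dot z|.$$

Suppose $y$ is continuous with $y(0)=0$. Its piecewise linear interpolant $\bar y$ satisfies $\varepsilon\|\dot{\bar y}\|^2\le[y]^2$ and $\varepsilon^{-1}\|y-\bar y\|^2\le[y]^2$. It follows that $\varepsilon^{-1}\sum_k\min(x_k,1)^2|y_k|^2\le4[y]^2$. Since $s,q\ge1$, comparing multipliers gives

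$$\mathcal Q(y)+\varepsilon\|(Ty)'\|^2+\varepsilon^{-1}\|y-Ty\|^2\lesssim[y]^2,\qquad\varepsilon\|\dot v\|^2+\varepsilon^{-1}\|v\|^2\lesssim\|v\|_\varepsilon^2. \tag{4.5}$$

For $z\in H^1$ and any interval $\mathsf I\subset \mathsf I_i$, integration by parts and the Cauchy–Schwarz inequality give

$$\Big|\int_{\mathsf I}z\,dW\Big|\le w_i|z|_i,\qquad\sum_i|z-y(t_i)|_i^2\lesssim\varepsilon\|\dot z\|^2+\varepsilon^{-1}\|z-y\|^2+[y]^2. \tag{4.6}$$

For a polynomial $\psi:[0,1]\to\mathbb R^{n\times m}$, let $Y^\psi=\int_0^\cdot\psi\,dW$ and $\mathcal L_\psi(v)=\int_0^1v\cdot\psi\,dW$. Let $v^\psi\in\mathcal H_K$ be the Riesz representative of $\mathcal L_\psi$ for $\|\cdot\|_\varepsilon$, and put

$$\alpha_i^\psi=\int_{\mathsf I_i}(TY^\psi-Y^\psi(t_i))\otimes dW-\psi(t_i)\mathbb W_i.$$

**Lemma 4.2 (Gaussian Limits).** *Almost surely, for all polynomials $\psi,\chi$, as $\varepsilon\to0$:*

- *(a) $\mathcal Q(Y^\psi)\to\kappa\|\psi\|^2$;*
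- *(b) $\mathcal L_\chi(v^\psi)\to\kappa\langle\psi,\chi\rangle$;*
- *(c) $\sum_i\chi(t_i):\alpha_i^\psi\to0$;*
- *(d) $\sum_i(w_i^2+|\mathbb W_i|)\delta_{t_i}$ converges weakly to a multiple of Lebesgue measure.*

*Proof.* See Appendix A.2. ∎

The rest of the argument is deterministic, so it applies to anticipating minimizers. By (4.6), $\operatorname{osc}(Y[u];\mathsf I_i)\lesssim\varepsilon+w_i(1+\int_{\mathsf I_i}|\dot u|)$. With (d) and $\max_iw_i\lesssim\varepsilon^{2/5}$, this yields

$$[Y[u]]^2\lesssim1+\varepsilon^{4/5}\cdot\varepsilon\|\dot u\|^2. \tag{4.7}$$

**Proposition 4.3 (Identification).** *Along a sequence $\varepsilon\to0$, let $u=u^\varepsilon\in\mathcal H_K$, $Y=Y[u]$ and $v=u-TY$. Suppose that $\|v\|_\varepsilon$ is bounded and that, for some $a\in L^2$, we have $\mathcal L_\chi(v)\to\langle a,\chi\rangle$ for every polynomial $\chi$. Then $u\to X^a$ in $L^2$ and $\mathcal Q(Y)\to\kappa\|\sigma(X^a)\|^2$.*

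*Proof.* *Step 1: A priori bounds.* By (4.5), $\varepsilon\|\dot u\|^2\lesssim[Y]^2+1$. Insert (4.7) and absorb the small term. With $Y_i=Y(t_i)$ and $\rho_i=|u-Y_i|_i$, (4.5) and (4.6) then give

$$[Y]^2+\varepsilon\|\dot u\|^2+\varepsilon^{-1}\|u-Y\|^2+\sum_i\rho_i^2\lesssim1.$$

In particular $\|u-Y\|\to0$ and $\max_i\operatorname{osc}(Y;\mathsf I_i)\to0$.

*Step 2: Compactness.* Set

$$\alpha_i=\int_{\mathsf I_i}(u-Y_i)\otimes dW-\sigma(Y_i)\mathbb W_i.$$

Then $|\alpha_i|\lesssim w_i\rho_i+|\mathbb W_i|$, so $\max_i|\alpha_i|\to0$. By (d) and the Cauchy–Schwarz inequality, every interval $\mathsf I\subset[0,1]$ satisfies

$$\limsup_{\varepsilon\to0}\sum_{t_i\in \mathsf I}|\alpha_i|\lesssim|\mathsf I|^{1/2}. \tag{4.8}$$

The Taylor remainder $z=\sigma(u)-\sigma(Y_i)-D\sigma(Y_i)(u-Y_i)$ has $|z|_i\lesssim\rho_i^2$. Comparing the increment of $Y$ with (4.2), we find

$$Y_{i+1}-\Phi_{t_{i+1}}\Psi_{t_i}(Y_i)=\sigma'(Y_i)\alpha_i+O(w_i\rho_i^2+\varepsilon\rho_i+\varepsilon^{6/5}).$$

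These errors sum to $O(\varepsilon^{1/5})$, and $\sum_i|\alpha_i|^2\to0$. Expanding $\Psi_{t_{i+1}}$ about $Y_{i+1}$ gives

$$\Psi_{t_{i+1}}(Y_{i+1})-\Psi_{t_i}(Y_i)=D\Psi_{t_{i+1}}(Y_{i+1})\,\sigma'(Y_i)\alpha_i+\mathrm{err}_i,\qquad\sum_i|\mathrm{err}_i|\to0. \tag{4.9}$$

By (4.8), the linear interpolants of $\Psi_{t_i}(Y_i)$ are bounded and asymptotically equicontinuous. Along a subsequence, $Y$ therefore converges uniformly to a continuous path $X$.

*Step 3: Freezing the coefficient.* Given $\delta>0$, choose a polynomial $\psi$ with $\|\sigma(X)-\psi\|_\infty\le\delta$, and let $y=Y-Y^\psi$. By (4.6),

$$\operatorname{osc}(y;\mathsf I_i)\lesssim\varepsilon+w_i\big(\delta+\rho_i+o(1)\big).$$

Since $\sum_iw_i^2\rho_i^2\to0$, we get $\limsup[y]\lesssim\delta$, with a constant independent of $\psi$. As $\mathcal Q^{1/2}$ is a seminorm, (4.5) and (a) imply $\mathcal Q(Y)\to\kappa\|\sigma(X)\|^2$.

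*Step 4: The drift.* Decompose

$$\alpha_i=\int_{\mathsf I_i}v\otimes dW+\alpha_i^\psi+\int_{\mathsf I_i}(Ty-y(t_i))\otimes dW-(\sigma(Y_i)-\psi(t_i))\mathbb W_i.$$

Pair with $\chi(t_i)$ and sum over $i$. By (4.5) and (4.6), the first term gives $\mathcal L_\chi(v)+O(\varepsilon)$ and the third gives $O([y])$. The second tends to zero by (c). The fourth is $O(\delta)+o(1)$ by (d).

Since $\delta$ is arbitrary, the bounded measures $\sum_i\alpha_i\delta_{t_i}$ converge weakly to $a\,dt$. By (4.8), so do their restrictions to each $[0,t]$. Summing (4.9) yields (4.3). Thus $X=X^a$, and the whole sequence converges. ∎

*Proof of Theorem 4.1.* *Step 1: Compactness and the lower bound.* Let $E(u)$ be bounded along a sequence. By (4.4), so is $\|v\|_\varepsilon$. We have $|\mathcal L_\chi(v)|\le\|v\|_\varepsilon\|v^\chi\|_\varepsilon$, and $\|v^\chi\|_\varepsilon^2\to\kappa\|\chi\|^2$ by (b).

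A diagonal argument and the Riesz theorem give a subsequence and $a\in L^2$ with $\mathcal L_\chi(v)\to\langle a,\chi\rangle$ and $\|a\|^2\le\kappa\liminf\|v\|_\varepsilon^2$. By Proposition 4.3 and (4.4), $u\to X^a$ and $\liminf E(u)\ge I(X^a)$.

*Step 2: Recovery sequences.* Given $a\in L^2$, approximate $a/\kappa$ by polynomials $\psi$. Applying (b) to $v^\psi$ and diagonalizing, we obtain $v=v^\varepsilon\in\mathcal H_K$ with

$$\|v\|_\varepsilon^2\to\kappa^{-1}\|a\|^2,\qquad\mathcal L_\chi(v)\to\langle a,\chi\rangle\quad\text{for all polynomials }\chi.$$

The map $u\mapsto TY[u]+v$ is continuous and compact on $\{u\in H^1:u(0)=0\}$, and takes values in $\mathcal H_K$, because $2r\ge2q\ge2$. By (4.5) and (4.7), it preserves the ball $\varepsilon\|\dot u\|^2\le M$ for a large fixed $M$ and all small $\varepsilon$. Schauder's theorem gives a fixed point $u$. Proposition 4.3 and (4.4) show that $u\to X^a$ and

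$$E(u)\to\kappa\|\sigma(X^a)\|^2+\kappa^{-1}\|a\|^2.$$

By (4.3), the controls producing a given path form a closed affine set. Choosing the one of least norm completes the proof. ∎

### 4.3. Neither Itô nor Stratonovich

**Corollary 4.4 (Bias and Renormalized Loss).** *Almost surely the following hold.*

*(a) Let $n=m=1$ and suppose that $\sigma\sigma'$ never vanishes. No limit point of minimizers of $J_\gamma$ solves*

$$dX=b(X)\,dt+\sigma(X)\circ dW+\nu\,\sigma'(X)\sigma(X)\,dt,\qquad X_0=0,$$

*for any $\nu\in\mathbb R$.*

*(b) In every dimension, the minimizers of $J_\gamma(u)-\kappa\varepsilon^{2s-1}\|\sigma(u)\|^2$ converge in $L^2$ to the Stratonovich solution.*

*Proof.* (a) A limit point $X=X^a$ minimizes $I$, and $X$ determines $a$ because $\sigma'\neq0$. Linearize the scalar equation (4.3). A variation $\tilde a$ of the control changes $X_{t'}$ by $\int_0^{t'}\mathcal J(t',t)\sigma'(X_t)\tilde a_t\,dt$, where the propagator $\mathcal J$ is continuous and positive. Optimality gives

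$$a_t=-\kappa^2\sigma'(X_t)\int_t^1\mathcal J(t',t)\,(\sigma\sigma')(X_{t'})\,dt'.$$

Thus $a_t\ne0$ for $t<1$, while $a_t\to0$ as $t\to1$. The first property excludes $a=\nu\sigma(X)$ with $\nu=0$, and the second excludes $\nu\ne0$.

(b) The functional $\|\sigma(u)\|^2$ is bounded and continuous on $L^2$. The rescaled corrected loss therefore converges to $\kappa^{-1}\min\{\|a\|^2:X^a=X\}$, whose only minimizer is $X^0$. ∎

## 5. Conclusion

For the two singular equations studied here, sending $\gamma$ to zero does not remove the regularizer. The kernel and the residual norm leave a finite constant $\kappa$, and the limit balances the intensity of the noise against the cost of modifying the equation. A variational solution concept of this form must therefore renormalize the loss as well as the equation. One explicit term suffices.

Our results concern global minimizers and spectrally defined norms. We have not treated the auxiliary-variable formulation of [2, Section 5], which is not needed to define the loss for (1.2) or (1.3). We also make no claim about the KPZ or $\Phi^4_3$ equations.

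## Appendix A. Auxiliary Proofs

We use Gaussian hypercontractivity in the following form. For a scalar or Hilbert-valued element of the second Wiener chaos, each $L^p$ norm with $p<\infty$ is at most a constant $C_p$ times the $L^2$ norm.

### A.1. The Resolvent Estimate

We construct $H$ in a form suited to (2.4), and then prove Proposition 2.1.

*Step 1: Splitting the noise.* Let $\Delta_j$, $j\ge0$, project onto the modes with $4^j\le\lambda_k<4^{j+1}$, and let $j(k)$ be the block containing $k$. Split multiplication by $\xi$ as $\xi=\xi_++\xi_-$, where

$$\xi_+=\sum_j\Delta_j\,\xi\,\Delta_{<j},\qquad\xi_-=\sum_j\Delta_{\le j}\,\xi\,\Delta_j.$$

The $j$th terms involve only the modes $|k|\le2^{j+2}$ of $\xi$. The corresponding Gaussian trigonometric polynomial has expected supremum norm $O(2^j\sqrt{j+1})$ [19, Chapter 6]. Summing over $j$ shows that, almost surely,

$$\xi_+:L^2\to H^{-a}\quad\text{and}\quad\xi_-:H^a\to L^2\quad\text{are bounded for every }a>1. \tag{A.1}$$

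*Step 2: The renormalized product.* Let $\pi_\Lambda$ project onto the modes with $\lambda_k\le\Lambda$, and put

$$\Sigma_\Lambda=\sum_{\lambda_k\le\Lambda}\lambda_k^{-1},\qquad R_\Lambda=\xi_-\pi_\Lambda L^{-1}\xi_+-\Sigma_\Lambda.$$

We claim that almost surely there is an operator $R$ with

$$\|R_\Lambda-R\|_{H^{3/4}\to H^{-3/4}}\lesssim(1+\Lambda)^{-1/8}\qquad(\Lambda>0). \tag{A.2}$$

For $\Lambda'>\Lambda\ge1$, the $(n,l)$ Fourier entry of $R_{\Lambda'}-R_\Lambda$ is

$$\sum_{\Lambda<\lambda_k\le\Lambda'}\lambda_k^{-1}\Big(\mathbf 1\{j(k)>j(l),\ j(k)\ge j(n)\}\,\hat\xi_{n-k}\hat\xi_{k-l}-\mathbf 1\{n=l\}\Big).$$

Its mean vanishes unless $n=l$ and $4\lambda_l>\Lambda$, and is then $O(\log2\lambda_l)$. So the mean operator has norm $O(\Lambda^{-1/2})$ from $H^{3/4}$ to $H^{-3/4}$. By Wick's formula, the variance of the entry is at most

$$2\sum_{4\lambda_k\ge\max(\Lambda,\lambda_n,\lambda_l)}\lambda_k^{-2}\lesssim(\Lambda\lambda_n\lambda_l)^{-1/3}.$$

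The centered operator therefore has expected squared Hilbert–Schmidt norm

$$\lesssim\Lambda^{-1/3}\sum_{n,l}(\lambda_n\lambda_l)^{-13/12}\lesssim\Lambda^{-1/3}.$$

By hypercontractivity, $R_\Lambda$ converges in operator norm at rate $\Lambda^{-1/6}$ in every $L^p(\mathbb P)$. Since $R_\Lambda$ changes only at the values $\lambda_k$, the Borel–Cantelli lemma gives (A.2).

*Step 3: The operator $H$.* For $u\in H^{3/4}$ such that $u^\sharp:=u-L^{-1}\xi_+u\in H^{9/8}$, define

$$Hu=Lu^\sharp-\xi_-u^\sharp-Ru.$$

Let $\operatorname{dom}H$ consist of those $u$ for which $Hu\in L^2$. Since $\xi_+$ raises frequencies, $\pi_\Lambda\xi_+\pi_\Lambda=\pi_\Lambda\xi_+$. For $u\in\operatorname{dom}H$ it follows that

$$\pi_\Lambda(L-\xi+\Sigma_\Lambda)\pi_\Lambda u=\pi_\Lambda\big(Hu+\xi_-(1-\pi_\Lambda)u^\sharp+(R-R_\Lambda)u\big)\to Hu\quad\text{in }H^{-3/4}.$$

The operators on the left are symmetric, so $H$ is symmetric.

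On the space $\mathcal X=(H^{3/4})^2\times (H^{9/8})^2$ define

$$\mathcal K_B(U,U^\sharp)=\big(L^{-1}\xi_+U+U^\sharp,\ L^{-1}(\xi_-U^\sharp+RU-BU)\big).$$

This operator maps boundedly into $(H^{7/8})^2\times (H^{5/4})^2$, so it is compact on $\mathcal X$. For $V\in (L^2)^2$, the equation $(H+B)U=V$ is equivalent to

$$(1-\mathcal K_B)(U,U^\sharp)=(0,L^{-1}V). \tag{A.3}$$

If $V=0$ and $U=(u,p)$, symmetry gives

$$\kappa_2\|p\|^2=\langle Hu,p\rangle=\langle u,Hp\rangle=-\kappa_1\|u\|^2,$$

so $U=0$. By the Fredholm alternative, $1-\mathcal K_B$ is invertible. Its inverse is continuous in $B$, and hence bounded on compact parameter sets. Taking $\kappa_1=\kappa_2=1$ shows that $H\pm i$ are onto, with inverses bounded into $H^{3/4}$. Thus $H$ is self-adjoint with compact resolvent.

*Step 4: Agreement with the mollified definition.* Form $\xi^\delta_\pm$ from $\xi^\delta$, and let

$$R^\delta=\xi_-^\delta L^{-1}\xi_+^\delta-\sum_k\varrho(\delta k)^2\lambda_k^{-1}.$$

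The bounds of Steps 1 and 2 on $\xi_\pm^\delta$ and on the centered part of $R^\delta$ are uniform in $\delta$. By dominated convergence, these operators converge in probability to their unmollified versions. The mean of $R^\delta$ is diagonal, with entries

$$-\sum_{j(k)\le j(l)}\varrho(\delta(k-l))^2\lambda_k^{-1}+\sum_k\varrho(\delta k)^2(\lambda_{k+l}^{-1}-\lambda_k^{-1}).$$

Both sums are $O(\log2\lambda_l)$ uniformly in $\delta$. The first tends to the corresponding entry of $\mathbb ER$. The second tends to the absolutely convergent sum $\sum_k(\lambda_{k+l}^{-1}-\lambda_k^{-1})=0$. Hence $R^\delta\to R$ in probability, in the norm of (A.2).

The mollified resolvent equation is (A.3) with $\xi_\pm^\delta,R^\delta$ in place of $\xi_\pm,R$. The resolvents therefore converge in norm, and $H$ is the operator of Section 2.

*Step 5: Proof of Proposition 2.1.* By Assumption M, $G=\int\pi_{x/\varepsilon^2}L^{-1}\,\mu(dx)$. This integral converges in operator norm from $H^{-a}$ to $H^a$ for $1<a<1+\theta_0$. Hence

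$$R_G:=\xi_-G\xi_+-\Sigma=\int R_{x/\varepsilon^2}\,\mu(dx).$$

Split the integral at $x=\varepsilon$ and use (A.2). Using also $|\Theta(x)-\mathrm{Id}|\lesssim\min(1,x^{\theta_0})$, we obtain

$$\|R_G-R\|_{H^{3/4}\to H^{-3/4}}\lesssim\varepsilon^\theta,\qquad\|G-L^{-1}\|_{H^z\to H^{z+15/8}}\lesssim\varepsilon^\theta\quad(z\in\mathbb R). \tag{A.4}$$

Let $U$ solve (2.4), and set

$$U^\sharp=U-G\xi_+U=G[(\xi_--\Sigma-B)U+V]\in (H^2)^2.$$

Since $(\xi_--\Sigma)U=\xi_-U^\sharp+R_GU$, the pair $(U,U^\sharp)$ solves (A.3) with $G,R_G$ in place of $L^{-1},R$. By (A.1) with $a=9/8$ and by (A.4), this replacement changes $\mathcal K_B$ by $O(\varepsilon^\theta)$ in operator norm on $\mathcal X$. It changes the right-hand side by $O(\varepsilon^\theta\|V\|)$. A Neumann series completes the proof. ∎

### A.2. The Gaussian Limits

*Proof of Lemma 4.2.* By bilinearity and polarization, it suffices to treat countably many fixed polynomials. By hypercontractivity and the Borel–Cantelli lemma, second-chaos variables with variance $O(\varepsilon)$ tend to zero almost surely along $1/\varepsilon\in\mathbb N$.

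*Parts (a) and (b).* Since $Y^\psi_k=\omega_k^{-1}\int\varphi_k\psi\,dW$, we have

$$\mathcal Q(Y^\psi)=\varepsilon\sum_kx_k^{2q-2}\vartheta_k\Big|\int\varphi_k\psi\,dW\Big|^2,\qquad\mathcal L_\psi(v^\psi)=\varepsilon\sum_kx_k^{2s-2}\vartheta_k\Big|\int e_k\psi\,dW\Big|^2.$$

The squared Wiener integrals have means tending to $\|\psi\|^2$ as $k\to\infty$. Moreover

$$\frac1\pi\int_0^\infty\frac{x^{2q-2}}{1+x^{2r}}\,dx=\frac1\pi\int_0^\infty\frac{x^{2s-2}}{1+x^{2r}}\,dx=\kappa.$$

So both expressions have means tending to $\kappa\|\psi\|^2$. Each sequence of Wiener integrals has a covariance operator of norm at most $\|\psi\|_\infty^2$. The variances are therefore bounded by a constant times the sum of the squared weights, which is $O(\varepsilon)$.

*Part (c).* We have

$$\mathcal L_\chi(TY^\psi)=\sum_k\vartheta_k\omega_k^{-1}\Big(\int\varphi_k\psi\,dW\Big)\cdot\Big(\int e_k\chi\,dW\Big).$$

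We use two Fourier expansions, valid in $L^2(0,1)$ and $L^2((0,1)^2)$ respectively:

$$\sum_k\omega_k^{-1}\sin(2\omega_kt)=\tfrac12,\qquad\sum_k\omega_k^{-1}e_k(t)\varphi_k(t')=\mathbf 1\{t'<t\}.$$

By the first, the mean of $\mathcal L_\chi(TY^\psi)$ tends to $\frac12\langle\psi,\chi\rangle$. By the second, its centered part differs from the Itô integral $\int Y^\psi\cdot\chi\,dW$ by a second-chaos variable with variance $\lesssim\sum_k(1-\vartheta_k)^2\omega_k^{-2}\lesssim\varepsilon$. Thus, almost surely,

$$\mathcal L_\chi(TY^\psi)\to\int_0^1Y^\psi\cdot\chi\circ dW.$$

By (4.5) and (4.6), replacing $\chi$ by $\chi(t_i)$ on each $\mathsf I_i$ changes the left side by $O(\varepsilon^{1/2})$. The compensated Riemann sums

$$\sum_i\chi(t_i):\big(Y^\psi(t_i)\otimes(W_{t_{i+1}}-W_{t_i})+\psi(t_i)\mathbb W_i\big)$$

converge almost surely to the rough integral, which equals the same Stratonovich integral [12, Chapters 4 and 5]. Subtracting proves (c).

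*Part (d).* By Brownian scaling, the variables $\varepsilon^{-1}(w_i^2+|\mathbb W_i|)$ are independent and identically distributed. Their law does not depend on $\varepsilon$ and has all moments. The mass of any fixed interval thus has fourth central moment $O(\varepsilon^2)$. Applying the Borel–Cantelli lemma to intervals with rational endpoints proves (d). ∎
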